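# The Stability Cost of Retraining Wide and Deep Graph Neural Networks Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a graph neural network with fixed weights changes in proportion to a perturbation of the graph. Gao, Gama and Ribeiro proved this for the Wide and Deep Graph Neural Network (WD-GNN) and proposed to retrain its wide part online. Retrained weights, however, depend on the graph as well. This paper determines how much stability is lost as a result. We consider square loss, bounded data, and learners with small average regret $\eta$, and we measure the root-mean-square change of the outputs when every graph is perturbed in operator norm. For an $N$-node WD-GNN with first-order filters and one ReLU unit, the best stability constant over long horizons is $\Theta(1/\sqrt\eta)$ when the learner competes with retrained wide parts. The distributed algorithm of Gao, Gama and Ribeiro attains it with fixed, mixing aggregation weights and a suitable step size. When the learner also competes with retrained deep parts, with $N$ input features and signed edge weights allowed, the best constant is $\Theta(\sqrt{\log N/\eta})$. Both lower bounds hold for all learners and all horizons. The second upper bound, attained by a centralized and inefficient learner, extends to every bounded, totally bounded and uniformly stable class of architectures.

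## 1 Introduction

Graph neural networks (GNNs) are often run on graphs that differ from the ones seen in training. The Wide and Deep GNN (WD-GNN) of [1], which adds a linear graph filter to a nonlinear GNN, has two defenses against this mismatch. The first is stability: with fixed weights, a graph perturbation of size $\varepsilon$ changes the output by $O(\varepsilon)$ [1, Theorem 1]. The second is adaptation: the filter taps are retrained online by distributed gradient descent [1, Theorems 2 and 3].

These guarantees concern different systems. In the deployed network, a perturbation changes the current output directly, and it changes all later outputs through the taps that are learned. It is natural to try to improve [1] in two ways: by extending its stability theorem to the retrained network, and by retraining the deep part too. We determine how far both improvements can go.

Stability bounds for graph filters and GNNs compare one set of weights on two graphs [2], [3], also in recent work that designs filters for stability [4]. Algorithmic stability accounts for training, but it is used to bound generalization for particular algorithms, usually under the replacement of one sample [5], [6], [8]. A metric version appears in [7]. The sensitivity of batch least squares to its design matrix is classical [9], and describes one estimator. The closest lower bounds we know are the approximation–smoothness trade-offs for soft-max functions [10]. They concern the weights assigned to $m$ options, and in the $\ell_\infty\to\ell_1$ case they grow as $\log m$. An online learner need not form such weights, so those bounds do not constrain its predictions. To our knowledge, the optimal trade-off between regret and stability to graph perturbations was not known for either form of retraining.

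We work with square loss, bounded data, and time-averaged output differences. Our contributions are as follows.

**(C1)** *Retraining costs stability (Section 4).* Any learner with small average regret $\eta$ against first-order graph filters has stability constant $\Omega(1/\sqrt\eta)$. As $\eta\to0$, an $\varepsilon$-perturbation can change its outputs by $\Omega(\sqrt\varepsilon)$.

**(C2)** *The distributed algorithm is optimal (Section 4).* With fixed, mixing aggregation weights, a suitable step size and a long enough horizon, the recursion of [1] has stability constant $O(1/\sqrt\eta)$ times that of the frozen network. This factor does not depend on the number of nodes, the number of features, or the mixing time.

**(C3)** *Deep retraining costs more (Section 5).* If the weights of one ReLU unit may also be retrained, every learner has stability constant $\Omega(\sqrt{\log N/\eta})$. The construction uses $N$ input features and signed edge weights.

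**(C4)** *This cost is the largest possible (Section 5).* Every bounded, totally bounded and uniformly stable class can be learned over long horizons with stability constant $O(\sqrt{\log N/\eta})$ times the frozen one, whatever its number of parameters. The learner is centralized and is not efficient.

Sections 2 and 3 set up the model, and Section 6 concludes. The proofs are in the appendices.

## 2 Wide and Deep Graph Neural Networks

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A graph on $N\ge2$ nodes is described by a graph matrix description (GMD) in

$$\mathcal S=\{S\in\mathbb R^{N\times N}:S=S^\top,\ \|S\|\le1\}.$$

Input signals are matrices $X\in\mathbb R^{N\times F}$ with $\|X\|\le1$. There is one output feature.

### 2.1 Wide part

A graph filter of order $K$ with stacked taps $a\in\mathbb R^{(K+1)F}$ has output $Z(X,S)a$, where

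$$Z(X,S)=(K+1)^{-1/2}\,[X,\ SX,\ \dots,\ S^KX].$$

We have $\|Z\|\le1$ and $\|Z(X,S)-Z(X,S')\|\le K\|S-S'\|$. Let $\phi(X,S)\in\mathbb R^N$ be the output of everything that is frozen after offline training. The networks reached by retraining the wide part form the class

$$\mathcal F_{\rm W}=\{\phi+Za:\|a\|\le1\}.$$

**Assumption 1.** We have $\|\phi\|\le1$, and for every $X$ both $\phi(X,\cdot)$ and $Z(X,\cdot)$ are $\Gamma_0$-Lipschitz on $\mathcal S$.

Each fixed member of $\mathcal F_{\rm W}$ is then $2\Gamma_0$-Lipschitz in the graph.

### 2.2 Deep part

The lower bounds use a minimal WD-GNN, which we call the *reference model*. It has $K=1$ and one ReLU unit $\sigma$:

$$\Psi(X,S;a,b)=Z(X,S)a+\sigma\big(Z(X,S)b\big),\qquad a,b\in\mathbb R^{2F}.\tag{1}$$

Freezing $b=b^\dagger$ with $\|b^\dagger\|\le1$ gives a class $\mathcal F_{\rm W}(b^\dagger)$ that satisfies Assumption 1 with $\Gamma_0=1$. Releasing $b$ gives

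$$\mathcal F_{\rm D}=\{\Psi(\cdot,\cdot\,;a,b):\|a\|\le1,\ \|b\|\le1\}.$$

Every member of $\mathcal F_{\rm D}$ is bounded by $2$ and is $\sqrt2$-Lipschitz in the graph, for all $N$ and $F$.

## 3 Online Learning

A *stream* is a sequence $(X_t,S_t,y_t)_{t=1}^T$ of signals, graphs and labels, with $y_t\in\mathbb R^N$ and $\|y_t\|\le1$. At time $t$, a *learner* sees $(X_t,S_t)$ and all earlier data, outputs $\hat y_t\in\mathbb R^N$, and then sees $y_t$. We require only that its outputs be Borel functions of the graphs. It may be centralized, know $T$, and use any architecture. For a sequence $v$, write

$$\|v\|_T=\Big(\frac1T\sum_{t=1}^T\|v_t\|^2\Big)^{1/2}.$$

**Definition 1 (Competitive learner).** A learner is *$\eta$-competitive* with a class $\mathcal F$ if, on every stream,

$$\|\hat y-y\|_T^2\le\inf_{f\in\mathcal F}\frac1T\sum_{t=1}^T\|f(X_t,S_t)-y_t\|^2+\eta .$$

**Definition 2 (Stable learner).** A learner is *$\Gamma$-stable* if, on any two streams with the same signals and labels, its outputs satisfy

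$$\|\hat y-\hat y'\|_T\le\Gamma\max_t\|S_t-S_t'\| .$$

For a learner that never changes its weights, Definition 2 is the usual stability of a GNN. Our lower bounds also cover randomized learners, with expected losses and expected squared distances. Indeed, replacing the outputs by their means increases neither quantity.

**Remark 1.** The relative perturbations of [1], [2] have the form $S'=S+ES+SE$, and they satisfy $\|S'-S\|\le2\|E\|$. Our lower bounds use only GMDs with spectrum in $[1/4,3/4]$. For these, $E=\int_0^\infty e^{-sS}(S'-S)e^{-sS}ds$ solves the same equation and has $\|E\|\le2\|S'-S\|$. All results therefore hold for relative perturbations, up to a factor of two. Nodes are not permuted, since they carry the signals and labels.

**Distributed online learning.** Write $\phi_t=\phi(X_t,S_t)$ and $Z_t=Z(X_t,S_t)$, and let $z_{i,t}^\top$ be row $i$ of $Z_t$. Node $i$ keeps taps $a_{i,t}$, starts at $a_{i,1}=0$, and outputs $[\hat y_t]_i=[\phi_t]_i+z_{i,t}^\top a_{i,t}$. It then updates

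$$a_{i,t+1}=\sum_j[W_t]_{ij}a_{j,t}-\gamma\Big(N[\hat y_t-y_t]_i\,z_{i,t}+\mu a_{i,t}\Big).\tag{2}$$

For $\mu=0$, this is the algorithm of [1] for local square losses whose mean is $\frac12\|\hat y_t-y_t\|^2$. A positive $\mu$ adds weight decay.

**Assumption 2.** The aggregation weights $W_t$ are doubly stochastic and do not depend on the stream. With $J=\mathbf1\mathbf1^\top/N$,

$$\tau:=\sum_{k\ge0}\sup_t\|W_{t+k-1}\cdots W_t-J\|<\infty .$$

The term $k=0$ is $\|I-J\|=1$, so $\tau\ge1$. The connectivity conditions in [1] make the terms decay geometrically [11]. Keeping $W_t$ the same in both runs models perturbations that alter the GMD while the communication links remain available.

## 4 Stability Analysis of Wide Retraining

We begin with an example. Let $N=3$, $x=e_1$, $y=e_3$, and

$$S_\pm=\tfrac12I+\delta(e_1e_2^\top+e_2e_1^\top)\pm\varepsilon(e_1e_3^\top+e_3e_1^\top),\qquad\delta^2=2\varepsilon-\varepsilon^2,$$

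with $0<\varepsilon\le1/32$. The loss $\|a_0x+a_1S_\pm x-y\|^2$ is time-invariant and strongly convex, so gradient descent with a small step converges to its minimizer $(a_0,a_1)=\pm(-1/4,1/2)$. The fitted outputs are $\pm\frac\delta2e_2+\frac\varepsilon2e_3$. The graphs are $2\varepsilon$ apart, but the outputs are about $\sqrt{2\varepsilon}$ apart.

This example concerns only exact least squares. The next theorem shows that no learner avoids the effect.

**Theorem 1.** *Consider the reference model (1), with $b^\dagger=0$, or with $F\ge3$ and any $b^\dagger$. Let a learner be $\eta$-competitive with $\mathcal F_{\rm W}(b^\dagger)$ at some horizon $T$. For every $0<\varepsilon\le1/8$, there are two streams with the same signals and labels, and with positive edge weights, such that*

$$\max_t\|S_t-S_t'\|\le\varepsilon,\qquad\|\hat y-\hat y'\|_T\ge\frac{\sqrt\varepsilon}{5}-2\sqrt\eta .$$

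*In particular, if $0<\eta\le1/3200$ and the learner is $\Gamma$-stable, then $\Gamma\ge1/(200\sqrt\eta)$.*

*Proof.* See Appendix A. ∎

Theorem 1 rules out any bound $C\varepsilon+O(\varepsilon^2)$, uniform over streams and horizons, for learners whose average regret tends to zero. The cause is a feature of amplitude $\sqrt\varepsilon$ whose correlation with the label is reversed by an $\varepsilon$-perturbation. A competitive learner has to reverse its response to that feature. These streams are not strongly convex at each time, which the convergence theorems of [1] assume. The matching upper bound does not need that assumption either.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\eta\le1$. Suppose that $\gamma>0$ and $\mu\ge0$ satisfy*

$$\gamma\le\frac{\eta}{900\,\tau N},\qquad\frac\eta8\le\mu+\frac1{2\gamma T}\le\frac\eta4 .$$

*Then the distributed learner (2) is $\eta$-competitive with $\mathcal F_{\rm W}$ and is $\Gamma$-stable with $\Gamma=170\,\Gamma_0/\sqrt\eta$.*

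*Proof.* See Appendix B. ∎

Two choices of parameters are of interest. For $T\ge1800\,\tau N/\eta^2$, the unmodified algorithm, with $\mu=0$ and $\gamma=2/(\eta T)$, matches Theorem 1 up to an absolute constant. With $\mu=\eta/8$ and any admissible constant step, the same guarantees hold at all horizons $T\ge4/(\gamma\eta)$. In both cases, network size and mixing time affect the required horizon and do not enter the factor $170/\sqrt\eta$.

## 5 Stability Analysis of Deep Retraining

The deep part is frozen in [1] to obtain a convex problem. We now give a second reason to freeze it, which applies even to learners with unlimited data and computation.

### 5.1 Lower bound

**Theorem 3.** *Let $F\ge2$, $d=\lfloor\log_2\min\{N,F\}\rfloor$ and $0<\eta\le10^{-5}$. If a learner is $\eta$-competitive with $\mathcal F_{\rm D}$ and $\Gamma$-stable at some horizon $T$, then*

$$\Gamma\ge10^{-3}\sqrt{d/\eta}.$$

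*Proof.* See Appendix C. ∎

The class $\mathcal F_{\rm D}$ has only twice as many parameters as $\mathcal F_{\rm W}(b^\dagger)$, and its frozen members are as stable, up to a constant. The extra factor comes from the nonlinearity. A rectifier can move any one of $2^d$ graph frequencies onto the same output vector, and an operator-norm perturbation can shift all these frequencies independently. The GMDs in the proof are dense and have entries of both signs.

### 5.2 Upper bound

**Theorem 4.** *Let $\eta,\Gamma_0>0$. Let $\mathcal F$ be any class of maps $f(X,S)\in\mathbb R^N$ that are bounded by $2$ and $\Gamma_0$-Lipschitz in $S$. Suppose that $\mathcal F$ has a finite $\eta/24$-net of size $m$ in the supremum norm. Then there is a learner that, for every $T\ge256\,m/\eta^2$, is $\eta$-competitive with $\mathcal F$ and $\Gamma$-stable with*

$$\Gamma=2000\,\Gamma_0\sqrt{(1+\ln N)/\eta}.$$

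*Proof.* See Appendix D. ∎

No convexity or differentiability of $\mathcal F$ is assumed. Depth, width and filter order enter the stability constant only through $\Gamma_0$, and the size of the class affects only the horizon. The learner outputs mixtures of networks and is obtained by fixed-point arguments. Its purpose is to show that Theorem 3 is sharp.

Let $\Gamma^\star(\mathcal F,\eta)$ be the infimum of all $\Gamma$ such that, at some horizon, some learner is $\eta$-competitive with $\mathcal F$ and $\Gamma$-stable.

**Corollary 1.** *For the reference model with $F=N\ge3$ and $0<\eta\le10^{-5}$,*

$$\Gamma^\star(\mathcal F_{\rm W}(b^\dagger),\eta)=\Theta\Big(\frac1{\sqrt\eta}\Big),\qquad\Gamma^\star(\mathcal F_{\rm D},\eta)=\Theta\Big(\sqrt{\frac{\log N}{\eta}}\Big),$$

*with absolute implied constants.*

*Proof.* The first estimate follows from Theorems 1 and 2 with $W_t=J$. The second follows from Theorems 3 and 4. The class $\mathcal F_{\rm D}$ has finite nets because $\Psi$ is uniformly Lipschitz in $(a,b)$. ∎

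**Remark 2.** The gap is a property of the operator norm. If perturbations are measured in Frobenius norm, the proof of Theorem 4 applies with Markov type constant $M=1$ [14] and gives $\Gamma=180\,\Gamma_0/\sqrt\eta$. Theorem 1 is unchanged, because its perturbations have rank one.

## 6 Conclusions

The stability theorem of the WD-GNN extends to the retrained network only at a cost. For square loss and regret $\eta$, that cost is a factor of order $1/\sqrt\eta$, and the distributed algorithm of [1] pays no more. Retraining the deep part can raise it to order $\sqrt{\log N/\eta}$, and over long horizons no larger factor is needed. Our results concern time-averaged outputs, with signals and labels that do not react to the learner. We leave open whether Theorem 3 holds for nonnegative edge weights, and whether an efficient distributed learner attains Theorem 4.

## Appendix A: Proof of Theorem 1

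**The streams.** Let $\mathbf u=\mathbf1/\sqrt N$. Choose a unit vector $v\in\mathbb R^F$ orthogonal to both taps of $b^\dagger$, and set $X_t=\mathbf uv^\top$. The frozen deep part then outputs zero. For $z\in\mathbb R$, define

$$S(z)=\tfrac14I+\tfrac14(1+\tanh z)\,\mathbf u\mathbf u^\top .$$

For $\theta=\pm1$, the taps $\theta\sqrt2\,(-v/4,\ v/2)$ have norm less than $1$ and produce the output $\frac18\theta\tanh(z)\,\mathbf u$.

Let $\alpha=\sqrt{2\varepsilon}\le1/2$. Draw independent $g_t\sim\mathcal N(0,1)$ and independent uniform signs $\zeta_t$. Stream $\theta$ has

$$S_t^\theta=S(z_t^\theta),\qquad z_t^\theta=\alpha g_t+\theta\alpha^2\zeta_t,\qquad y_t=\tfrac18\zeta_t\mathbf u .$$

The two streams share their signals and labels, and $\|S_t^+-S_t^-\|\le\alpha^2/2=\varepsilon$.

**The learner is close to the posterior mean.** Let $\mathbb E$ also average over a uniform $t\in\{1,\dots,T\}$, and drop the time index. Put $q^\theta=8\,\mathbf u^\top\hat y^\theta$, so that $\|\hat y^\theta-y\|^2\ge(q^\theta-\zeta)^2/64$.

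By Bayes' rule, the mean of $\zeta_t$ given $z_t^\theta$ and the earlier data is $m^\theta=\theta\tanh z_t^\theta$. The filter above outputs exactly $m^\theta\mathbf u/8$. Competitiveness therefore gives

$$\mathbb E(q^\theta-m^\theta)^2=\mathbb E(q^\theta-\zeta)^2-\mathbb E(m^\theta-\zeta)^2\le64\eta .\tag{3}$$

**The two runs are far apart.** Gaussian integration by parts and $\operatorname{sech}^2x\ge1-x^2$ give

$$\mathbb E[g\tanh z^\theta]=\alpha\,\mathbb E\operatorname{sech}^2z^\theta\ge\alpha(1-\alpha^2-\alpha^4)\ge\tfrac{11}{16}\alpha .$$

By Cauchy–Schwarz and (3),

$$8\big(\mathbb E\|\hat y^+-\hat y^-\|^2\big)^{1/2}\ge\mathbb E[g(q^+-q^-)]\ge\tfrac{11}{8}\alpha-16\sqrt\eta .$$

Since $11\sqrt2/64>1/5$, some realization satisfies the stated inequality. Taking $\varepsilon=400\eta$ gives $400\eta\,\Gamma\ge2\sqrt\eta$. ∎

## Appendix B: Proof of Theorem 2

We use the standard telescoping argument for online gradient descent [18] and control the disagreement as in [11]. The energy estimate of Lemma 1 is applied first to one run and then to the difference of two runs.

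**Notation.** For a stack $A=(a_1,\dots,a_N)$ of local taps, let $\|A\|^2=\frac1N\sum_i\|a_i\|^2$. Let $\bar A$ be its mean and $A^\perp=(a_i-\bar A)_i$. For a matrix $Z$ with rows $z_i^\top$, define

$$\mathcal ZA=(z_i^\top a_i)_i,\qquad\mathcal Z^*r=(Nr_iz_i)_i .$$

Both maps have norm at most $\sqrt N\|Z\|$. Moreover,

$$\mathcal ZA=Z\bar A+\mathcal ZA^\perp,\qquad\overline{\mathcal Z^*r}=Z^\top r .\tag{4}$$

Put $\beta=\gamma\tau N\le\eta/900$ and $\rho=\mu+1/(2\gamma T)\le1/4$.

**One run.** With $r_t=\hat y_t-y_t$, recursion (2) reads

$$A_{t+1}=W_tA_t-\gamma H_t,\qquad H_t=\mathcal Z_t^*r_t+\mu A_t,\qquad r_t=\mathcal Z_tA_t+\phi_t-y_t .$$

Lemma 1 applies with $U=0$ and $B\le2$. It yields

$$\|r\|_T\le6,\qquad\|\bar A\|_T\le\frac6{\sqrt\rho},\qquad\|H\|_T\le16\sqrt N,\qquad\sqrt N\|A^\perp\|_T\le16\beta .\tag{5}$$

**Regret.** Fix $\|a\|\le1$ and let $r_t^*=\phi_t+Z_ta-y_t$. Since $\bar A_{t+1}=\bar A_t-\gamma\bar H_t$, telescoping $\|\bar A_t-a\|^2$ gives

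$$\frac1T\sum_t\langle\bar H_t,\bar A_t-a\rangle\le\frac1{2\gamma T}+\frac\gamma2\|H\|_T^2\le\frac1{2\gamma T}+128\beta .$$

By (4),

$$\begin{aligned}\langle\bar H_t,\bar A_t-a\rangle&=\langle r_t,\ r_t-r_t^*-\mathcal Z_tA_t^\perp\rangle+\mu\langle\bar A_t,\bar A_t-a\rangle\\&\ge\tfrac12\big(\|r_t\|^2-\|r_t^*\|^2\big)-\sqrt N\|r_t\|\|A_t^\perp\|-\mu/4 .\end{aligned}$$

Combining these inequalities with (5), we get $\|r\|_T^2-\|r^*\|_T^2\le2\rho+448\beta\le\eta$.

**Stability.** Mark a second run with primes and let $\epsilon=\Gamma_0\max_t\|S_t-S_t'\|$. The difference $A-A'$ satisfies the recursion of Lemma 1 with

$$D_t=\hat y_t-\hat y_t',\qquad w_t=(\mathcal Z_t-\mathcal Z_t')A_t'+\phi_t-\phi_t',\qquad U_t=(\mathcal Z_t-\mathcal Z_t')^*r_t' .$$

Apply (4) to $Z_t-Z_t'$, and apply (5) to the second run. This gives

$$\|w\|_T\le\epsilon\Big(\frac6{\sqrt\rho}+16\beta+1\Big),\qquad\|\bar U\|_T\le6\epsilon,\qquad\|U\|_T\le6\sqrt N\epsilon .$$

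Hence $B\le20\epsilon/\sqrt\rho$. Lemma 1 gives $\|D\|_T\le60\epsilon/\sqrt\rho\le170\epsilon/\sqrt\eta$. ∎

## Appendix C: Proof of Theorem 3

We turn the learner into a Lipschitz map $H:\ell_\infty^{2^d}\to\ell_2^d$. Competitiveness forces $H$ to have large divergence along a $d$-dimensional subspace, and the Lipschitz bound limits that divergence. Linearizing a Lipschitz map in this way follows the extension lower bounds of Johnson and Lindenstrauss [12]. The final averaging step is the Gaussian argument behind the little Grothendieck inequality [13].

**The streams.** Let $n=2^d$. Let $h_s$, indexed by $s\in\{\pm1\}^d$, be the columns of an orthonormal $n\times n$ Hadamard matrix, padded with zeros to length $N$. All of them have the same entrywise absolute value, a unit vector $\mathbf u$. Let $X_t=X$ have the $h_s$ as columns, with any remaining columns zero. For $z\in\mathbb R^n$, define

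$$S(z)=\tfrac12I+\tfrac14\sum_s\tanh(z_s)\,h_sh_s^\top .$$

Then $\|S(z)-S(z')\|\le\frac14\|z-z'\|_\infty$. Choose $b=(0,e_s)$ and $a=-b/2$ in (1). Since $\sigma(x)-x/2=|x|/2$, the output of this network is

$$\kappa\,(2+\tanh z_s)\,\mathbf u,\qquad\kappa=\frac1{8\sqrt2}.\tag{6}$$

Let $\alpha=\sqrt{512\eta}\le1/10$. Draw independent $g_t\sim\mathcal N(0,I_d)$ and independent uniform signs $\zeta_t$. For $w\in\mathbb R^n$, stream $w$ has graphs $S(z_t)$ and labels $y_t$ given by

$$[z_t]_s=\frac{\alpha\langle s,g_t\rangle}{\sqrt d}+\zeta_tw_s,\qquad y_t=\kappa(2+\zeta_t)\mathbf u .$$

As before, $\mathbb E$ also averages over time. Put

$$q(w)=\frac{\mathbf u^\top\hat y}{\kappa}-2,\qquad H(w)=\mathbb E[q(w)\,g]\in\mathbb R^d .$$

Competitiveness bounds $\|\hat y\|_T$, so $H$ is well defined. For each unit vector $e$ we have $\mathbb E\langle e,g\rangle^2=1$. Cauchy–Schwarz and stability therefore give

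$$\|H(w)-H(w')\|\le\frac{\Gamma}{4\kappa}\|w-w'\|_\infty=2\sqrt2\,\Gamma\|w-w'\|_\infty .\tag{7}$$

**Consequence of competitiveness.** Draw an independent $\theta\sim\mathcal N(0,I_d)$ and use the stream $w^\theta$, where $w^\theta_s=\alpha^2\langle s,\theta\rangle/d$. From now on, $\mathbb E$ includes $\theta$. The graph at time $t$ is a function of $\xi_t=g_t+\alpha\zeta_t\theta/\sqrt d$. Given $\theta$, $\xi_t$ and the earlier data, the mean of $\zeta_t$ is

$$m=\tanh\Big(\ell+\frac{\alpha^2\zeta\|\theta\|^2}{d}\Big),\qquad\text{where }\ \ell=\frac{\alpha\langle\theta,g\rangle}{\sqrt d}.$$

We compare the learner with the network (6) for $s=\operatorname{sign}\theta$. Its argument is $z^*=\alpha G+\alpha^2\zeta\nu$. Here $\nu=\|\theta\|_1/d$, and $G$ is a standard Gaussian independent of $(\theta,\zeta)$. For $c\ge0$,

$$\mathbb E\tanh(\alpha G+c)=\int_0^c\mathbb E\operatorname{sech}^2(\alpha G+x)\,dx\ge(1-\alpha^2)c-\frac{c^3}3 .$$

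We have $\mathbb E\nu=\sqrt{2/\pi}$, and Jensen's inequality gives $\mathbb E\nu^2\le1$ and $\mathbb E\nu^3\le2$. Hence

$$\mathbb E\big[2\zeta\tanh z^*-\tanh^2z^*\big]\ge2\sqrt{2/\pi}\,(1-\alpha^2)\alpha^2-\tfrac43\alpha^6-\alpha^2-\alpha^4\ge\frac{\alpha^2}2 .$$

Competitiveness gives $\mathbb E(q-\zeta)^2\le\mathbb E(\tanh z^*-\zeta)^2+128\eta$, and $128\eta=\alpha^2/4$. Since $\mathbb E[q\zeta]=\mathbb E[qm]$, it follows that

$$\mathbb E[2qm-q^2]\ge\alpha^2/4 .\tag{8}$$

Next, $|m-\ell|\le\alpha^2\|\theta\|^2/d+|\ell|^3/3$. Jensen's inequality gives $\mathbb E(\|\theta\|^2/d)^2\le3$ and $\mathbb E\ell^6\le225\alpha^6$. Therefore

$$\mathbb E(m-\ell)^2\le(\sqrt3\alpha^2+5\alpha^3)^2\le\alpha^2/20 .$$

Pointwise, $2qm-q^2\le2q\ell+(m-\ell)^2$. So (8) implies $\mathbb E[q\ell]\ge\alpha^2/10$, which is the same as

$$\mathbb E\langle\theta,H(w^\theta)\rangle\ge\frac{\alpha\sqrt d}{10}.\tag{9}$$

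**Consequence of stability.** We claim that every map $H:\ell_\infty^n\to\ell_2^d$ with Lipschitz constant $L$ satisfies

$$\mathbb E\langle\theta,H(w^\theta)\rangle\le\sqrt{\pi/2}\;\alpha^2L .\tag{10}$$

Convolution with a smooth bump preserves $L$ and approximates $H$ uniformly, so we may assume that $H$ is smooth. Let $r_j\in\mathbb R^n$ have entries $[r_j]_s=s_j$. Gaussian integration by parts gives

$$\mathbb E\langle\theta,H(w^\theta)\rangle=\frac{\alpha^2}d\,\mathbb E\sum_{j=1}^d\langle e_j,DH(w^\theta)r_j\rangle .$$

Let $\omega\sim\mathcal N(0,I_d)$ and define $\chi^\omega_s=\operatorname{sign}\langle\omega,s\rangle$. Decomposing $\omega$ along $s$ shows that $\mathbb E[\omega_j\chi^\omega]=\sqrt{2/(\pi d)}\,r_j$. Thus any linear map $Q:\ell_\infty^n\to\ell_2^d$ of norm at most $L$ satisfies

$$\sum_j\langle e_j,Qr_j\rangle=\sqrt{\pi d/2}\;\mathbb E\langle\omega,Q\chi^\omega\rangle\le\sqrt{\pi/2}\;dL .$$

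Taking $Q=DH(w^\theta)$ proves (10).

Finally, (7), (9) and (10) give

$$\Gamma\ge\frac{\sqrt d}{20\sqrt\pi\,\alpha}\ge10^{-3}\sqrt{d/\eta}.\qquad∎$$

## Appendix D: Proof of Theorem 4

The learner performs implicit gradient steps, as in [19], on the weights of a mixture of networks. Each network is averaged over nearby graphs, using measures supplied by Lemma 2. The averaging makes the updates of two runs monotone up to an error that is quadratic in the perturbation.

**The learner.** Let $f_1,\dots,f_m\in\mathcal F$ be the net, and set

$$\delta=\frac{\eta}{672\,\Gamma_0},\qquad\gamma=\frac\eta{32m}.$$

Take $\mathcal R$, $V$ and $M$ from Lemma 2, with this $\delta$ and with $L=6\Gamma_0$. Put $\Lambda=12\Gamma_0M^2/\delta$. Let $\Pi$ be Euclidean projection onto the probability simplex in $\mathbb R^m$. For a probability vector $q$, write $f_q=\sum_kq_kf_k(X_t,\cdot)$, viewed as a function of the graph. Start from any fixed probability vector $p_1$.

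*Prediction step.* Given $(p_t,X_t,S_t)$, find $q_t$ and a probability measure $\nu_t$ on $\mathcal R$ such that

$$\nu_t\in V(g_t,S_t),\qquad q_t=\Pi(p_t-\gamma\psi_t),$$

where

$$v_t=\int f_{q_t}\,d\nu_t,\qquad g_t=\|f_{q_t}\|^2-\langle v_t,f_{q_t}\rangle,\qquad[\psi_t]_k=\int\langle2f_{q_t}-v_t,\ f_k\rangle\,d\nu_t .$$

The learner outputs $\hat y_t=v_t$.

*Label step.* Given $y_t$, find $p_{t+1}$ and $\tilde\nu_t$ such that

$$\tilde\nu_t\in V(\tilde g_t,S_t),\qquad p_{t+1}=\Pi(q_t-\gamma\tilde\psi_t),$$

where

$$\tilde g_t=-\langle y_t,f_{p_{t+1}}\rangle,\qquad[\tilde\psi_t]_k=-\int\langle y_t,f_k\rangle\,d\tilde\nu_t .$$

In both steps, the scalar function is $6\Gamma_0$-Lipschitz in the graph, and all the displayed quantities are continuous in the unknown pair. The unknown pair ranges over a product of two simplices. The sets $V$ are nonempty and convex with closed graph, so Kakutani's theorem provides a solution. Fix one solution for each value of the inputs. The estimates below hold for any such choice.

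We use one property of projections. If $q=\Pi(p-\gamma\psi)$ and $q'=\Pi(p'-\gamma\psi')$, then $\|q-q'\|^2\le\langle p-p'-\gamma(\psi-\psi'),\,q-q'\rangle$. Hence

$$2\gamma\langle\psi-\psi',q-q'\rangle\le\|p-p'\|^2-\|q-q'\|^2 .\tag{11}$$

**Stability.** Consider two runs at the same time, and abbreviate $f=f_q$ and $f'=f_{q'}$. Expanding gives, pointwise on $\mathcal R$,

$$\begin{aligned}\langle2f-v,f-f'\rangle-(g-g')&=\|f-f'\|^2+\langle v-v',f'\rangle\\&\ge\langle v-v',f\rangle-\tfrac14\|v-v'\|^2 .\end{aligned}$$

Integrate this against $\nu$, and add the same inequality with the two runs exchanged. By Lemma 2(b),

$$\begin{aligned}\langle\psi-\psi',q-q'\rangle&\ge\tfrac12\|v-v'\|^2+\int(g-g')\,d(\nu-\nu')\\&\ge\tfrac12\|v-v'\|^2-\Lambda\|S-S'\|^2 .\end{aligned}$$

The runs share $y_t$, so the label step satisfies

$$\langle\tilde\psi-\tilde\psi',\,p_{t+1}-p_{t+1}'\rangle=\int(\tilde g-\tilde g')\,d(\tilde\nu-\tilde\nu')\ge-\Lambda\|S-S'\|^2 .$$

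Apply (11) to both steps and sum over time. Since $p_1=p_1'$,

$$\sum_t\|v_t-v_t'\|^2\le4\Lambda\sum_t\|S_t-S_t'\|^2 .$$

Finally,

$$2\sqrt\Lambda\le\frac{180\,\Gamma_0M}{\sqrt\eta}\le2000\,\Gamma_0\sqrt{\frac{1+\ln N}\eta}.$$

**Regret.** Fix $k$ and put $\kappa=4\Gamma_0\delta$. By Lemma 2(a), every mixture $f$ satisfies $\int\|f-f(S_t)\|\,d\nu\le\kappa$, for both $\nu=\nu_t$ and $\nu=\tilde\nu_t$. In particular, $\|v_t-f_{q_t}(S_t)\|\le\kappa$ and $\int\|f_{q_t}-v_t\|\,d\nu_t\le2\kappa$. Therefore

$$\begin{aligned}\langle\psi_t,q_t-e_k\rangle&=\int\langle v_t,f_{q_t}-f_k\rangle\,d\nu_t+2\int\langle f_{q_t}-v_t,\,f_{q_t}-f_k\rangle\,d\nu_t\\&\ge\langle v_t,\,v_t-f_k(S_t)\rangle-18\kappa .\end{aligned}$$

Also, $\|p_{t+1}-q_t\|_1\le\sqrt m\,\gamma\|\tilde\psi_t\|\le2\gamma m$, which gives

$$\langle\tilde\psi_t,p_{t+1}-e_k\rangle\ge-\langle y_t,\,v_t-f_k(S_t)\rangle-3\kappa-4\gamma m .$$

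Apply (11) to both steps with $p'=q'=e_k$ and $\psi'=0$. It shows that the left sides of the last two displays, added and summed over time, total at most $1/\gamma$. Moreover,

$$2\langle v-y,\,v-f_k\rangle\ge\|v-y\|^2-\|f_k-y\|^2 .$$

The average regret against $f_k$ is thus at most $42\kappa+8\gamma m+2/(\gamma T)\le3\eta/4$. Replacing a member of $\mathcal F$ by its nearest net point changes the loss by at most $6\cdot\eta/24=\eta/4$. ∎

### Auxiliary lemmas

**Lemma 1.** *Use the notation of Appendix B, with $\|Z_t\|\le1$, $0\le\mu\le1$ and $\beta\le1/100$. Suppose that $A_1=0$ and*

$$A_{t+1}=W_tA_t-\gamma H_t,\qquad H_t=\mathcal Z_t^*D_t+\mu A_t+U_t,\qquad D_t=\mathcal Z_tA_t+w_t .$$

*Define*

$$E=\big(\|D\|_T^2+\rho\|\bar A\|_T^2\big)^{1/2},\qquad B=\|w\|_T+\frac{\|\bar U\|_T}{\sqrt\rho}+\frac{\|U\|_T}{\sqrt N}.$$

*Then $E\le3B$, $\ \|H\|_T\le8\sqrt NB$, and $\sqrt N\|A^\perp\|_T\le8\beta B$.*

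*Proof.* Unrolling the recursion gives

$$A_t^\perp=-\gamma\sum_{s<t}(W_{t-1}\cdots W_{s+1}-J)H_s .$$

By Young's convolution inequality, $\|A^\perp\|_T\le\gamma\tau\|H\|_T$. Hence

$$\|H\|_T\le\sqrt N\|D\|_T+\mu\|\bar A\|_T+\mu\gamma\tau\|H\|_T+\|U\|_T .$$

Since $\mu\le\sqrt\rho$ and $\mu\gamma\tau\le1/100$, it follows that

$$\|H\|_T\le2\sqrt N(E+B),\qquad\sqrt N\|A^\perp\|_T\le2\beta(E+B).\tag{12}$$

By (4), the mean satisfies

$$\frac{\|\bar A_{t+1}\|^2-\|\bar A_t\|^2}{2\gamma}+\|D_t\|^2+\mu\|\bar A_t\|^2=\langle D_t,\,w_t+\mathcal Z_tA_t^\perp\rangle-\langle\bar U_t,\bar A_t\rangle+\frac\gamma2\|\bar H_t\|^2 .$$

Sum this identity up to any time $t\le T$ and divide by $T$. By Cauchy–Schwarz and (12), the right side is at most

$$R=EB+4\beta(E+B)^2 .$$

Taking $t=T$ gives $\|D\|_T^2+\mu\|\bar A\|_T^2\le R$. Taking each $t$ in turn gives $\|\bar A\|_T^2/(2\gamma T)\le R$. Adding the two,

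$$E^2\le2EB+0.08\,(E+B)^2 .$$

If $E>3B$, the right side is less than $0.81E^2$, a contradiction. So $E\le3B$, and (12) gives the other two claims. ∎

The second lemma uses Ball's notion of Markov type [14]. A metric space has *Markov type 2 with constant $M$* if the following holds. For every stochastic matrix $P$ that is reversible with respect to a probability vector $\pi$, all points with mutual distances $d_{ij}$, and all integers $t\ge0$,

$$\sum_{i,j}\pi_i(P^t)_{ij}\,d_{ij}^2\le M^2\,t\sum_{i,j}\pi_iP_{ij}\,d_{ij}^2 .\tag{13}$$

We need two published results.

- If a norm satisfies $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2C^2\|y\|^2$ for all $x,y$, then (13) holds with $M=4C$ [16, Theorem 2.3].
- For $p\ge2$, the Schatten $p$-norm satisfies this inequality with $C=\sqrt{p-1}$ [17].

For $p=2+\ln N$, the Schatten norm lies between the operator norm and $e$ times the operator norm. Hence $\mathcal S$ satisfies (13) with $M=4e\sqrt{1+\ln N}$.

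**Lemma 2.** *Let $\delta,L>0$. Let $\mathcal R\subset\mathcal S$ be a finite $\delta$-net, and let $\mathcal G$ be the set of $L$-Lipschitz real functions on $\mathcal R$. There are nonempty convex sets $V(g,S)$ of probability measures on $\mathcal R$, indexed by $g\in\mathcal G$ and $S\in\mathcal S$, such that each $V(\cdot,S)$ has closed graph and, for all $\nu\in V(g,S)$ and $\nu'\in V(g',S')$:*

*(a)* $\displaystyle\int\|R-S\|\,d\nu(R)\le4\delta$;

*(b)* $\displaystyle\int(g-g')\,d(\nu-\nu')\ge-\frac{2LM^2}{\delta}\|S-S'\|^2$.

*Proof.* We adapt the duality and resolvent method of Ball's extension theorem [14], [15] to the inequality (b). By scaling, assume $L=1$.

*Finitely many pairs.* Given $(g_i,S_i)$ for $i=1,\dots,n$, we seek measures $\nu_i$ that satisfy (a) and (b). Write $d_{ij}=\|S_i-S_j\|$. The constraints are affine in $(\nu_i)$, which ranges over a compact convex set. If they were infeasible, separation would give multipliers $\pi_i\ge0$ and $w_{ij}=w_{ji}\ge0$ for which

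$$\mathcal L=\sum_i\pi_i\Big(\int\|R-S_i\|\,d\nu_i-4\delta\Big)-\sum_{i<j}w_{ij}\int(g_i-g_j)\,d(\nu_i-\nu_j)-\frac{M^2}\delta\,\mathcal E$$

has a positive minimum over $(\nu_i)$. Here $\mathcal E=\sum_{i\ne j}w_{ij}d_{ij}^2$. After a small perturbation and a rescaling, we may assume that all $\pi_i>0$ and $\sum_i\pi_i=1$.

Choose $c$ large enough that the entries $P_{ij}=w_{ij}/(c\pi_i)$, for $i\ne j$, extend to a stochastic matrix $P$. This matrix is reversible with respect to $\pi$. Its resolvent

$$G=\big(I+c(I-P)\big)^{-1}=\sum_{t\ge0}\frac{c^t}{(1+c)^{t+1}}P^t$$

is stochastic. The geometric weights in this series have mean $c$. Setting $u=\sum_{i,j}\pi_iG_{ij}d_{ij}$, Jensen's inequality and (13) give $u^2\le M^2\mathcal E$.

Pick $R_i\in\mathcal R$ within $\delta$ of $S_i$, and let $\iota_i$ be the point mass at $R_i$. Define $\nu_i=\sum_jG_{ij}\iota_j$. The resolvent equation reads

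$$\sum_{j\ne i}w_{ij}(\nu_i-\nu_j)=\pi_i(\iota_i-\nu_i).$$

Since each $g_i$ is $1$-Lipschitz,

$$-\sum_{i<j}w_{ij}\int(g_i-g_j)\,d(\nu_i-\nu_j)=\sum_i\pi_i\int g_i\,d(\nu_i-\iota_i)\le u+2\delta .$$

Also, $\sum_i\pi_i\int\|R-S_i\|\,d\nu_i\le u+\delta$. Therefore $\mathcal L\le2u-\delta-u^2/\delta\le0$, a contradiction.

*All pairs.* The constraints are closed, and every finite subfamily is feasible. Tychonoff's theorem gives one assignment $\nu(g,S)$ that satisfies all of them.

*Closed graph.* Let $V(g,S)$ be the convex hull of all limits of $\nu(g_k,S)$ along sequences $g_k\to g$ in $\mathcal G$. For fixed $S$, these limits form the closure of the graph of $\nu(\cdot,S)$. By Carathéodory's theorem and compactness of the simplex, taking convex hulls keeps the graph closed. Properties (a) and (b) pass to limits. They also pass to convex hulls, because they are affine in each of $\nu$ and $\nu'$. ∎
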